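\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathcal F}
\newcommand{\eps}{\epsilon}
\newcommand{\Ltwo}[1]{\|#1\|_{L^2}}
\DeclareMathOperator{\Var}{Var}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{Gradient-Freedom of Robust Classifiers\\ and Their Effective Input Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The input gradients of a random network on $d$ pixels have $\ell_1$-norm of order $\sqrt d$. We prove a converse that holds for every architecture and every training method: functions whose gradients have $\ell_1$-norm $K$ are no more numerous, in the sense of metric entropy, than functions of $K^2\log d$ variables. The images may come from any generator whose pixels are Lipschitz functions of a Gaussian latent vector, of any dimension, and the bound is sharp. Consequently, once the input distribution is known, $\mathrm{polylog}(d)$ labels suffice to compete with the best of \emph{all} $\ell_\infty$-robust classifiers. For Gaussian images with arbitrary covariance we also obtain a law for each single function: if it is stable to random noise and needs $N$ pixels, its gradients have $\ell_1$-norm at least $\sqrt N/\mathrm{polylog}(d)$.
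\end{abstract}

\section{Introduction}

A small change to every pixel of an image can have a large effect on a classifier, because the contributions of the pixels add up \citep{goodfellow}. \citet{sg} quantified this for deep networks. At initialization, and almost regardless of topology, the $\ell_2$-norm of the input gradient does not depend on the input dimension $d$, while its $\ell_1$-norm, which governs $\ell_\infty$-attacks, grows like $\sqrt d$.

Their experiments went further than their theorems. The $\sqrt d$ law survived ordinary training. Robust training removed it, and on up-sampled images it gave the same trade-offs at every resolution, as if the network had reduced the dimension by itself. Small gradients also generalized poorly. \citet{schmidt} had argued that robust generalization needs more data. \citeauthor{sg} suggested that one could instead reduce the ``gradient-freedom'' of the model, a notion that they left informal.

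These observations raise a common question: how much of its input can a classifier with small gradients use? An answer should apply to arbitrary weights. It should also avoid assuming independent pixels or a density with full support, since images have neither property.

We answer this question by giving gradient-freedom a definition and proving that it plays the role of the dimension. Our results are the following.
\begin{itemize}
\item A class of functions on Gaussian space with gradient-freedom $\nu$ has at most the metric entropy of the functions of $\nu$ variables, up to a constant factor. The number of variables on which the class is defined plays no role (Theorem~\ref{thm:main}).
\item For images from any pixelwise Lipschitz generator, an $\ell_1$-gradient budget $K$ gives freedom $O(K^2\log d)$. The resulting entropy bound is sharp in both $K$ and $d$ (Corollary~\ref{cor:sharp}).
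\item For Gaussian images with any covariance, the square-root law holds for every noise-stable function, with $d$ replaced by the number of pixels that the function needs. It also holds for attacks of finite size (Theorem~\ref{thm:pixels} and Corollary~\ref{cor:finite}).
\item Given the input distribution, robust learning at a fixed $\ell_\infty$-radius $\eps$ takes $(\log d)^{\Theta(1/\eps^2)}$ labels, with no hypothesis class and no assumption on the labels. Without this knowledge it can take almost $d$ examples (Theorem~\ref{thm:labels} and Proposition~\ref{prop:lower}).
\end{itemize}
Together, these results say that at a fixed attack size, robustness forces a reduction of dimension, by whatever method it is obtained.

\paragraph{Related Literature.}
The vulnerability of random networks is now established beyond first order \citep{daniely,bartlett,mehalel}. Results after training concern particular regimes, such as lazy training \citep{wang,dohmatob}. \citet{fawzi} bound the robustness of all classifiers on data from a smooth generator. Such isoperimetric bounds cannot make the $\ell_\infty$-radius vanish with $d$, since thresholding a single pixel is robust.

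That small influences force dependence on few coordinates goes back to \citet{kkl} and \citet{friedgut}. Continuous versions are due to \citet{keller}, \citet{cordero} and \citet{austin}. They assume independent coordinates, or a comparable structure. \citet{chatterjee} applies related arguments to maxima of correlated fields. Theorem~\ref{thm:pixels} allows every covariance, by combining hypercontractivity with Maurey's sampling method \citep{pisier}. For nonlinear generators, dependence on few pixels is false, and Theorem~\ref{thm:main} needs a different proof. \citet{eldan} measures the complexity of one function by the Gaussian width of its gradients over all inputs. We fix the input and vary the function.

On the learning side, the Hermite method of \citet{kos} gives a bound of $D^{O(1/\eps^2)}$ labels in our setting, where $D$ is the latent dimension. We know of no better previous bound at this level of generality, and we replace $D$ by $\log d$. \citet{carmon} and \citet{alayrac} show that unlabeled data close the gap of \citet{schmidt} for a mixture of two Gaussians. \citet{attias} characterize semi-supervised robust learning of a given hypothesis class, \citet{lange} learn $\ell_2$-robust halfspaces efficiently, and \citet{zhang} derive nonparametric rates under smoothness assumptions.

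\section{From Robust Classifiers to Gradient-Freedom}

We write $|\cdot|$ for the Euclidean norm of a vector or tensor, and $\gamma$ for the standard Gaussian measure on $\R^D$. Throughout, $d\ge2$.

\paragraph{The images.}
We constrain each pixel separately and leave their joint behavior free.
\begin{definition}
An \emph{image model} is the law of $x=G(z)\in\R^d$, where $z\sim\gamma$, the dimension $D$ is arbitrary, and each pixel $G_i:\R^D\to\R$ is $1$-Lipschitz. The model is \emph{Gaussian} if $G$ is affine.
\end{definition}
The constant $1$ fixes the unit in which pixels and attacks are measured. Pixels may be arbitrarily correlated, and the data may lie on a curved manifold. Up-sampling an image model, by copying or interpolating pixels linearly, gives another one. The Gaussian models are all Gaussian laws with pixel variances at most $1$, including the singular ones.

\paragraph{Two gradient norms.}
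Let $f:\R^d\to\R$ be locally Lipschitz and differentiable at almost every data point, for example a logit. Put $F=f\circ G$ and
\[
K(f)^2=\E\|\nabla f(x)\|_1^2,\qquad \kappa(f)^2=\E|\nabla F(z)|^2 .
\]
We always assume $K(f)<\infty$. This number is the first-order sensitivity to $\ell_\infty$-attacks, while $\kappa(f)$ is the sensitivity to random variations of the image. The chain rule
\begin{equation}\label{eq:chain}
\nabla F(z)=\sum_{i=1}^d\partial_if(x)\,\nabla G_i(z)
\end{equation}
gives $\kappa(f)\le K(f)$. For white noise, the estimates of \citet{sg} at initialization correspond to $\kappa\approx1$ and $K\approx\sqrt d$.

\paragraph{Attacks of finite size.}
Fix $1\le p\le\infty$, with conjugate exponent $q$. Following \citet{sg}, we calibrate an $\ell_p$-attack $\delta$ by calling $d^{-1/p}\|\delta\|_p$ its \emph{size}. For a Borel classifier $\varphi:\R^d\to\{0,1\}$, let $A_c$ be the set of $x$ such that $\varphi(x+\delta)=c$ for all $\delta$ of size at most $\eps$. The \emph{vulnerability} of $\varphi$, and its \emph{robust risk} on a labeled example $(x,c)$, are
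\[
v_\eps(\varphi)=\PP(x\notin A_0\cup A_1),\qquad R_\eps(\varphi)=\PP(x\notin A_c).
\]
We write $R_\eps^*$ for the infimum of $R_\eps$ over all classifiers. Let $\mathcal L_\eps$ be the set of functions $f:\R^d\to[0,1]$ that are $\frac1{2\eps}$-Lipschitz for the norm $d^{-1/p}\|\cdot\|_p$.

\begin{lemma}\label{lem:lip}
For every $\varphi$, some $f\in\mathcal L_\eps$ equals $0$ on $A_0$ and $1$ on $A_1$. Every member of $\mathcal L_\eps$ is a uniform limit of smooth functions $f$ with $d^{1/p}\|\nabla f\|_q\le\frac1{2\eps}$.
\end{lemma}
\begin{proof}
The sets $A_0$ and $A_1$ are at distance at least $2\eps$, as one sees by considering midpoints. Take $f=\min\{1,\mathrm{dist}(\cdot,A_0)/2\eps\}$. For the second claim, convolve with a smooth kernel.
\end{proof}
Statements about all functions with small gradients therefore cover all robust classifiers, including those that are not differentiable.

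\paragraph{Gradient-freedom.}
We ask how well a class can align its gradient, at one given input, with a random direction.
\begin{definition}\label{def:freedom}
A class $\F$ of locally Lipschitz functions on $\R^D$ has \emph{gradient-freedom at most $\nu$} if there are seminorms $[\,\cdot\,]_z$ on $\R^D$, measurable in $z$, with the following properties.
\begin{enumerate}
\item[(i)] For every $z$, we have $\E_{\xi\sim\gamma}[\xi]_z^2\le\nu$.
\item[(ii)] Every $F\in\F$ has a function $M_F\ge0$ with $\E M_F(z)^2\le1$ such that $|\nabla F(z)\cdot\xi|\le M_F(z)\,[\xi]_z$ for almost every $z$ and all $\xi$.
\end{enumerate}
\end{definition}
For example, the functions of $n$ fixed coordinates with $\E|\nabla F|^2\le1$ have freedom at most $n$. In general the permitted directions may change arbitrarily from one input to the next.

\begin{lemma}\label{lem:freedom}
In any image model, the functions $F=f\circ G$ with $\E(d^{1/p}\|\nabla f(x)\|_q)^2\le K^2$ satisfy $\kappa(f)\le K$. They form a class of gradient-freedom at most $K^2L_p$, where $L_p=\min\{p,\,4\log(2d)\}$.
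\end{lemma}
\begin{proof}
The first claim follows from $\|\cdot\|_1\le d^{1/p}\|\cdot\|_q$. Put $N_i=\nabla G_i(z)\cdot\xi$ and $[\xi]_z=Kd^{-1/p}\|(N_i)_i\|_p$, with value $0$ where $G$ is not differentiable. Then (ii) follows from \eqref{eq:chain} and H\"older's inequality. For fixed $z$, the $N_i$ are centered Gaussians of variance at most $1$. Jensen's inequality bounds $\E[\xi]_z^2/K^2$ by $\max\{1,p-1\}$. It also gives $\E\max_iN_i^2\le4\log\sum_i\E e^{N_i^2/4}\le4\log(2d)$.
\end{proof}

\section{Estimating the Dimension That Small Gradients Allow}

\subsection{Core Idea: From One Neuron to Tensors}

This subsection is informal, and the proofs do not rely on it. Consider a linear neuron $f(x)=w\cdot x$ with $\|w\|_1=K$. Sampling pixel $i$ with probability $|w_i|/K$ estimates $f$ to constant accuracy from about $K^2$ pixels. A neuron that needs $N$ pixels must therefore have $K\gtrsim\sqrt N$. Moreover, listing the sampled pixels describes the neuron with about $K^2\log d$ bits.

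A nonlinear function can direct its gradient at different pixels on different inputs. With a nonlinear generator, even the directions $\nabla G_i(z)$ vary. Each gradient still has a short description, but there are exponentially many inputs to describe.

To connect these descriptions, expand $F$ in Hermite polynomials. The part of degree $j$ is a tensor with $j$ slots. We show that suitable averages of gradients reveal this tensor along one slot, when random vectors fill the others. Freedom $\nu$ means that such a fiber is determined by about $\nu$ random measurements. Since derivatives commute, the tensor is symmetric, and the same holds for every slot.

We can now reason as for a product code. If each row of a table is determined by its first $\nu$ entries, and likewise each column, then the table is determined by a $\nu\times\nu$ block. In the same way, $\nu^j$ numbers determine our tensor. This is the count for a polynomial of degree $j$ in $\nu$ variables.

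\subsection{Formal Statements for Arbitrary Generators}

The \emph{entropy} $H_\eta(\F)$ is the logarithm of the least number of closed balls of radius $\eta$ in $L^2(\gamma)$ that cover $\F$. All remaining proofs are in Appendix~\ref{app:proofs}.

\begin{theorem}[\textbf{Gradient-Freedom Replaces Dimension}]\label{thm:main}
Let $\F$ have gradient-freedom at most $\nu$, and suppose that $\E F=0$ and $\E|\nabla F|^2\le\kappa^2$ for all $F\in\F$. Let $0<\eta\le\kappa$ and $k=\lfloor\kappa^2/\eta^2\rfloor$. Then
\[
H_\eta(\F)\le C\,\bigl(1+\nu/\kappa^2\bigr)^k ,
\]
where $C$ depends only on $\kappa/\eta$.
\end{theorem}

For comparison, the class of all centered functions of $n$ variables with $\E|\nabla F|^2\le\kappa^2$ has entropy of order $n^k$, when $\kappa^2/\eta^2$ is not an integer.

\begin{corollary}[\textbf{The Effective Dimension is $K^2\log d$}]\label{cor:sharp}
Let $\eta\le\kappa\le K$ and $k=\lfloor\kappa^2/\eta^2\rfloor$. Let $\F$ consist of all centered functions $f\circ G$ with $K(f)\le K$ and $\kappa(f)\le\kappa$. In every image model,
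\[
H_\eta(\F)\le C\left(\frac{K^2\log d}{\kappa^2}\right)^{k}.
\]
Conversely, suppose that $\kappa^2/\eta^2$ is not an integer, $d\ge25$ and $2\le K/\kappa\le d^{1/4}$. Then the reverse inequality holds in some Gaussian model, with a constant $c>0$ in place of $C$. Both constants depend only on $\kappa/\eta$.
\end{corollary}

\subsection{Formal Statements for Gaussian Images}

For Gaussian images, the reduction of dimension can be seen on each function separately. Put
\[
\Lambda_k=e^k\Bigl(1+\frac{2\log d}{k}\Bigr)^{k-1}.
\]

\begin{theorem}[\textbf{The Square-Root Law for All Weights}]\label{thm:pixels}
In a Gaussian image model, for every $f$ and all integers $k,N\ge1$, there are a set $J$ of at most $N$ pixels and a polynomial $g$ of degree at most $k$ such that
\begin{equation}\label{eq:pixels}
\E\bigl(f(x)-g(x_J)\bigr)^2\le\frac{\kappa(f)^2}{k+1}+\frac{\Lambda_kK(f)^2}{N}.
\end{equation}
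In particular, suppose that $\kappa(f)\le\kappa$ and that no function of $N$ pixels is within $\eta$ of $f$ in $L^2$. Then, with $k=\lfloor\kappa^2/\eta^2\rfloor$,
\begin{equation}\label{eq:sqrt}
K(f)\ge c\,\kappa\,\frac{\sqrt N}{(\log d)^{(k-1)/2}},
\end{equation}
where $c>0$ depends only on $\kappa/\eta$. Neither the power of $N$ nor the power of $\log d$ can be improved.
\end{theorem}

To pass to finite attacks, let $e_N(\varphi)$ be the least probability of disagreement between $\varphi$ and a classifier that reads $N$ fixed pixels. Let $s_k(\varphi)=\PP(\varphi(G(z))\ne\varphi(G(z')))$ be the noise sensitivity of $\varphi$, where $z,z'\sim\gamma$ are jointly Gaussian with cross-covariance $e^{-1/k}I$.

\begin{corollary}[\textbf{Vulnerability of All Classifiers}]\label{cor:finite}
In a Gaussian image model with $\ell_\infty$-attacks, every classifier satisfies, for all $k,N\ge1$,
\begin{align}
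v_\eps(\varphi)&\ge\frac14\Bigl(e_N(\varphi)-2s_k(\varphi)-\frac{\Lambda_k}{\eps^2N}\Bigr),\label{eq:v1}\\
v_\eps(\varphi)&\ge e_N(\varphi)-\frac1{\eps^2}\Bigl(\frac1{k+1}+\frac{\Lambda_k}{N}\Bigr).\label{eq:v2}
\end{align}
\end{corollary}
By \eqref{eq:v1}, a noise-stable classifier that needs $N$ pixels is fooled on a constant fraction of inputs by attacks of size $\mathrm{polylog}(d)/\sqrt N$. By \eqref{eq:v2}, a classifier that is robust at a fixed size can be imitated, on clean data, from $\mathrm{polylog}(d)$ pixels.

\paragraph{Remarks.}
\begin{itemize}
\item Corollary~\ref{cor:sharp} limits what a new architecture can achieve at initialization. Suppose that a centered random function falls in each $\eta$-ball with probability at most $e^{-H}$. By a union bound, it has $\kappa(f)\le\kappa$ and $K(f)\le K$ with probability at most $\exp(C(K^2\log d/\kappa^2)^k-H)$. For fixed $\kappa$, gradients must thus grow polynomially in $d$ as soon as $H$ does.
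\item Theorem~\ref{thm:pixels} also holds for the first moment used by \citet{sg}. If $\|\nabla f\|_1\le d^a\,\E\|\nabla f\|_1$ almost surely, then $K(f)$ may be replaced by $e^{ak/2}\,\E\|\nabla f\|_1$. See the end of Appendix~\ref{app:pixels}.
\item Theorem~\ref{thm:pixels} fails for nonlinear generators, as the model of Proposition~\ref{prop:lower}(b) shows. This is why the general result counts functions instead of pixels.
\item Appendix~\ref{app:pool} applies the square-root law to networks with global pooling.
\end{itemize}

\section{Consequences for Robust Learning}

We now let labels be arbitrary and possibly noisy. The learner knows the law of $x$, which models unlimited unlabeled data, and receives $m$ independent labeled examples. As in \citet{ashtiani}, we allow a small loss in the attack size.

\begin{theorem}[\textbf{Few Labels Suffice}]\label{thm:labels}
Let $x$ follow a mixture of $Q$ image models. Let $\eps,\alpha,\eta,\beta\in(0,1)$ and $k=\lfloor32/(\eps^2\alpha^2\eta)\rfloor$. There is a learner which, given
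\[
m\ge C(\eps,\alpha,\eta)\,\bigl(Q\,L_p^{\,k}+\log(1/\beta)\bigr)
\]
labeled examples, returns with probability at least $1-\beta$ a classifier $\hat\varphi$ with
\[
R_{(1-\alpha)\eps}(\hat\varphi)\le R^*_\eps+\eta .
\]
\end{theorem}
For $\ell_\infty$-attacks, the number of labels is polylogarithmic in $d$. For any fixed $p<\infty$, it does not depend on $d$ at all. This is compatible with the $\sqrt d$ lower bound of \citet{schmidt}. Their pixel noise grows like $d^{1/4}$, so their attack size tends to zero in our units.

The next result shows that both the exponent and the unlabeled data are needed, even to achieve clean accuracy.

\begin{proposition}[\textbf{Two Lower Bounds}]\label{prop:lower}
Consider $\ell_\infty$-attacks. There is an absolute constant $c_0\in(0,1/9)$ such that the following holds for every $\eps\le\sqrt{c_0}$ and all sufficiently large $d$.
\begin{enumerate}
\item[(a)] There is a Gaussian image model for which every learner that knows the model and uses at most $c(\eps)(\log d)^{\lfloor c_0/\eps^2\rfloor}$ labels has expected clean error at least $R_\eps^*+0.4$ on some labeling.
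\item[(b)] Every learner that sees only $d^{0.99}$ labeled examples, and does not know the model, has expected clean error at least $0.49$ on some labeled image model with $R^*_\eps\le3\eps$.
\end{enumerate}
\end{proposition}

\section{Conclusion}

The relation between gradient norms and input dimension extends far beyond initialization. A budget $K$ on the $\ell_1$-norm of the gradients leaves an effective dimension of $K^2\log d$, for every architecture and under arbitrary pixel correlations. On Gaussian images, a noise-stable network escapes the square-root law only by making almost all of its pixels redundant. Low gradient-freedom also replaces labeled data, as \citet{sg} hoped, although it cannot replace unlabeled data.

Our bounds concern growing $d$ at a fixed attack size and accuracy. Their constants are large, and they give no numerical prediction for present-day image sizes. The learner of Theorem~\ref{thm:labels} is not computationally efficient. We do not know whether adversarial training reaches the same number of labels, or how much unlabeled data is enough.

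\appendix

\section{Proofs}\label{app:proofs}

\subsection{Standard Facts}

We use the following results. For the first two, see \citet{janson}.

\paragraph{(F1) Hermite expansion.}
Every $F\in L^2(\gamma)$ is an orthogonal sum of polynomials $F_j=\langle T_j,\mathrm{He}_j(z)\rangle/j!$. Here $T_j$ is a symmetric tensor of order $j$, and $\mathrm{He}_j(z)$ equals $z^{\otimes j}$ plus terms of lower degree. We have $\Ltwo{F_j}^2=|T_j|^2/j!$ and
\[
\E_{z'\sim\gamma}F\bigl(\tau z+\sqrt{1-\tau^2}\,z'\bigr)=\sum_j\tau^jF_j(z).
\]
Conditioning on an orthogonal projection $\Pi z$ replaces $T_j$ by $\Pi^{\otimes j}T_j$. If $F$ is locally Lipschitz and $\nabla F\in L^2$, then $F\in L^2$, $(\nabla F)_{j-1}=\nabla F_j$ and $\E|\nabla F|^2=\sum_jj\Ltwo{F_j}^2$. Hence
\begin{equation}\label{eq:tail}
\Ltwo{F-F_{\le k}}^2\le\frac{\E|\nabla F|^2}{k+1}.
\end{equation}
The case $k=0$ is Poincar\'e's inequality.

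\paragraph{(F2) Hypercontractivity.}
A polynomial $P$ of degree at most $j$ satisfies $\|P\|_{L^r}\le(r-1)^{j/2}\Ltwo P$ for $r\ge2$.

\paragraph{(F3) Matrix deviation.}
Let $U$ be an $n\times D$ matrix of independent standard Gaussians. Let $B=-B\subset\R^D$ be bounded, with width $w=\E_{\xi\sim\gamma}\sup_{b\in B}b\cdot\xi$. Then, for an absolute constant $C_0$,
\[
\E\sup_{b\in B}\bigl(n^{-1/2}|Ub|-|b|\bigr)^2\le C_0w^2/n .
\]
Indeed, \citet{liaw} show that $\sup_B\bigl||Ub|-\sqrt n|b|\bigr|\le C(w+t\sup_B|b|)$ with probability at least $1-2e^{-t^2}$. By symmetry of $B$ we have $\sup_B|b|\le\sqrt{\pi/2}\,w$, and we integrate over $t$.

\paragraph{(F4) Gaussian concentration.}
The maximum of $M$ centered $L$-Lipschitz functions of a standard Gaussian vector has expectation at most $L\sqrt{2\log M}$.

\subsection{Proof of Theorem~\ref{thm:main}}

Dividing by $\kappa$, we may assume that $\kappa=1$. Fix $j\ge1$, and let $T_F$ be the tensor of order $j$ in the expansion of $F$. By (F1), $|T_F|^2\le j!$. Fix $\delta\in(0,1)$ and put $\theta=\delta/(48j)$ and $s=j-1$. Steps 1 to 3 bound the size of a $\delta$-separated family of these tensors. For $v=(v_1,\dots,v_s)\in(\R^D)^s$, write $T_F(v)\in\R^D$ for the vector obtained by filling $s$ slots of $T_F$ with $v$. By symmetry, the choice of slots does not matter.

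\paragraph{Step 1: The fibers are close to a thin set.}
We construct a number $A=A(j,\delta)$, symmetric convex sets $B_v$ of width at most $\sqrt\nu$ that do not depend on $F$, and functions $\Phi_F$ and $m_F\ge0$, such that for $v\sim\gamma^{\otimes s}$,
\begin{equation}\label{eq:fiber}
\Phi_F(v)\in A\,m_F(v)B_v\ \text{ a.s.},\qquad \E\, m_F(v)^2\le1,\qquad\E|T_F(v)-\Phi_F(v)|^2\le\theta^2 .
\end{equation}
Suppose first that $s\ge1$. Put $\tau=\theta s^{-s/2}$ and $A=(\sqrt s/\tau)^s$. With independent uniform signs $\sigma_1,\dots,\sigma_s$ and an independent $z\sim\gamma$, let
\[
y=\frac{\tau}{\sqrt s}\sum_{l=1}^s\sigma_lv_l+\sqrt{1-\tau^2}\,z,\qquad
\Phi_F(v)=A\,\E_{\sigma,z}\bigl[\sigma_1\cdots\sigma_s\nabla F(y)\bigr].
\]
By (F1), averaging $\nabla F(y)$ over $z$ gives $\sum_t\tau^t(\nabla F)_t(\bar v)$, where $\bar v=s^{-1/2}\sum_l\sigma_lv_l$. Averaging against $\sigma_1\cdots\sigma_s$ removes every monomial that misses one of the $v_l$. Among the terms with $t\le s$, only the part that is linear in each $v_l$ survives. It comes from the leading term $T_F(\bar v,\dots,\bar v)/s!$ of $(\nabla F)_s$, and it equals $\tau^ss^{-s/2}T_F(v)=T_F(v)/A$. Since $\bar v\sim\gamma$, the terms with $t>s$ have total $L^2$-norm at most $\tau^{s+1}$, and averaging over signs does not increase this norm. As $A\tau^{s+1}=\theta$, the last bound in \eqref{eq:fiber} follows.

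If $s=0$, take $y=z$, $A=1$ and $\Phi_F=\E\nabla F=T_F$. In both cases, define
\[
m_F(v)^2=\E_{\sigma,z}M_F(y)^2,\qquad
B_v=\Bigl\{b:\ |b\cdot\xi|^2\le\E_{\sigma,z}[\xi]_y^2\ \text{ for all }\xi\Bigr\}.
\]
Definition~\ref{def:freedom}(ii) and the Cauchy--Schwarz inequality give $\Phi_F(v)\in A\,m_F(v)B_v$. Part (i) bounds the width of $B_v$ by $\sqrt\nu$. Finally, $y\sim\gamma$ when $v\sim\gamma^{\otimes s}$, so $\E\,m_F^2\le1$.

\paragraph{Step 2: Sampling one slot at a time.}
We use a modewise sketch, as is common in tensor algorithms \citep{iwen}. Let $n=\lceil C_0A^2(1+\nu)/\theta^2\rceil$. Let $\hat\gamma_1,\dots,\hat\gamma_j$ be independent empirical measures, each of $n$ independent samples from $\gamma$. View a tensor $S$ of order $j$ as a multilinear function. For $0\le l\le j$, let $N_l(S)$ be its $L^2$-norm under
\[
\hat\gamma_1\otimes\dots\otimes\hat\gamma_l\otimes\gamma^{\otimes(j-l)} .
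\]
Then $N_0(S)=|S|$, while $N_j$ is a Euclidean seminorm of rank at most $n^j$.

Fix $l\ge1$. Let $\lambda_l=\hat\gamma_1\otimes\dots\otimes\hat\gamma_{l-1}\otimes\gamma^{\otimes(j-l)}$ be the measure on the slots other than $l$. For $b\in\R^D$, put $|b|_l^2=\int(b\cdot u)^2\,d\hat\gamma_l(u)$. For symmetric $S$,
\begin{equation}\label{eq:hybrid}
N_{l-1}(S)^2=\int|S(v)|^2\,d\lambda_l(v),\qquad N_l(S)^2=\int|S(v)|_l^2\,d\lambda_l(v).
\end{equation}
Define $e_F(v)=T_F(v)-\Phi_F(v)$ and
\[
\Delta_l(v)=\sup_{b\in B_v}\bigl||b|-|b|_l\bigr|,\qquad
r_{F,l}(v)=A\,m_F(v)\Delta_l(v)+|e_F(v)|+|e_F(v)|_l .
\]
Let $F,F'\in\F$ and $S=T_F-T_{F'}$. Since $B_v$ is symmetric and convex, the vector $\Phi_F(v)-\Phi_{F'}(v)$ lies in $A(m_F(v)+m_{F'}(v))B_v$. The triangle inequality then gives
\[
|S(v)|\le|S(v)|_l+r_{F,l}(v)+r_{F',l}(v).
\]
Take norms in $L^2(\lambda_l)$, use \eqref{eq:hybrid}, and sum over $l$. Almost surely,
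\begin{equation}\label{eq:sketch}
|T_F-T_{F'}|\le N_j(T_F-T_{F'})+\rho_F+\rho_{F'},\qquad \rho_F=\sum_{l=1}^j\|r_{F,l}\|_{L^2(\lambda_l)} .
\end{equation}
Each error term in \eqref{eq:sketch} depends on a single function, so we will need no union bound over pairs.

The random measure $\lambda_l$ is independent of $\hat\gamma_l$ and has mean $\gamma^{\otimes s}$. For fixed $v$, (F3) gives $\E\Delta_l(v)^2\le C_0\nu/n\le\theta^2/A^2$, and we have $\E|e_F(v)|_l^2=|e_F(v)|^2$. By \eqref{eq:fiber}, each of the three terms of $r_{F,l}$ therefore has expected squared $L^2(\lambda_l)$-norm at most $\theta^2$. Thus $\E\rho_F\le3j\theta=\delta/16$.

\paragraph{Step 3: Counting.}
Take a finite family in $\F$ whose tensors are pairwise at distance at least $\delta$. Call $F$ \emph{good} if $\rho_F\le\delta/4$ and $N_j(T_F)\le2\sqrt{j!}$. Since $\E N_j(T_F)^2=|T_F|^2\le j!$, Markov's inequality shows that each condition fails with probability at most $1/4$. So for some realization of the samples, \eqref{eq:sketch} holds for all pairs and at least half of the family is good.

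By \eqref{eq:sketch}, the good tensors are $\delta/2$-separated for $N_j$. They lie in a ball of radius $2\sqrt{j!}$ in a Euclidean space of dimension at most $n^j$. Comparing volumes, the family has at most
\[
2\bigl(1+8\sqrt{j!}/\delta\bigr)^{n^j}
\]
members. A maximal separated family is a net. The tensors $T_F$, and hence the functions $F_j$, thus have a $\delta$-net of logarithmic size at most $C(j,\delta)(1+\nu)^j$.

\paragraph{Step 4: Summing over degrees.}
The choice of $k$ gives $\eta^2>1/(k+1)$. Define $\delta\in(0,1)$ by $k\delta^2=\eta^2-1/(k+1)$. Form all sums of one net element from each degree $1,\dots,k$. By orthogonality and \eqref{eq:tail}, these sums are an $\eta$-net of $\F$. \qed

\subsection{Proof of Corollary~\ref{cor:sharp}}\label{app:sharp}

The upper bound follows from Theorem~\ref{thm:main} and Lemma~\ref{lem:freedom} with $p=\infty$. For the lower bounds, here and below, we need two constructions.

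\paragraph{A dictionary.}
Let $\mathcal N_t$ be a $\frac12$-net of the unit sphere of $\R^t$, with at most $5^t$ elements. Then $\max_{a\in\mathcal N_t}a\cdot u\ge|u|/2$ for all $u$, so the convex hull of $\mathcal N_t$ contains the ball of radius $\frac12$. Triangulate the boundary of this polytope without adding vertices, and use linear coordinates on the cone over each simplex. This gives a continuous piecewise linear map $\psi$ with
\begin{equation}\label{eq:dict}
u=\sum_{a\in\mathcal N_t}\psi_a(u)\,a,\qquad\|\psi(u)\|_1\le2|u| .
\end{equation}

\paragraph{Prescribing gradients.}
Let $x=Az$, where $A$ is now an injective matrix with left inverse $A^+$. Let $F$ be smooth, and let $h:\R^D\to\R^d$ be locally Lipschitz with $A^\top h=\nabla F$. Define
\begin{equation}\label{eq:lift}
f(x)=F(A^+x)+h(A^+x)\cdot(x-AA^+x).
\end{equation}
Then $f(Az+\delta)=F(z)+h(z)\cdot\delta+o(|\delta|)$. So $f(Az)=F(z)$ and $\nabla f(Az)=h(z)$.

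\paragraph{The model.}
Let $b=\lfloor K^2/4\kappa^2\rfloor$ and $t=\lfloor\log d/(2\log5)\rfloor$. Split $z\in\R^{bt}$ into $b$ blocks of length $t$. The pixels are the inner products of each block with the elements of $\mathcal N_t$. There are at most $b5^t\le d$ of them, and we add zero pixels to reach $d$.

Apply \eqref{eq:dict} to each block of $\nabla F$, and then use \eqref{eq:lift}. This realizes any polynomial $F$ by a function $f$ with $\|\nabla f(x)\|_1\le2\sqrt b\,|\nabla F(z)|$, hence with $K(f)\le(K/\kappa)\,\kappa(f)$. So $\F$ contains the ball of radius $\kappa/\sqrt k>\eta$ in the space of Hermite polynomials of degree exactly $k$. This space has dimension at least $(bt)^k/k!$. Comparing volumes gives
\[
H_\eta(\F)\ge\frac{(bt)^k}{k!}\log\frac{\kappa}{\eta\sqrt k}. \tag*{\qed}
\]

\subsection{Proof of Theorem~\ref{thm:pixels}}\label{app:pixels}

Write $x=x_0+Az$, where $A$ has rows $a_i$ with $|a_i|\le1$. Restricting $z$ to the span of the rows, we may assume that $A$ is injective. Let $P=F_{\le k}$. Let $h_i$ be the orthogonal projection of $\partial_if(x)$ onto the polynomials of degree at most $k-1$. By \eqref{eq:chain} and (F1), $\nabla P=\sum_ih_ia_i$. We omit the indices with $h_i=0$. If none remains, $P$ is constant and \eqref{eq:tail} gives \eqref{eq:pixels}.

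\paragraph{Step 1: The norms of the $h_i$ have a small sum.}
Let $q_i=h_i/\Ltwo{h_i}$ and $r=2+2\log d/k$. By (F2),
\[
\bigl\|\max_i|q_i|\bigr\|_{L^r}\le d^{1/r}(r-1)^{(k-1)/2}\le\sqrt{\Lambda_k}.
\]
Therefore
\begin{equation}\label{eq:S}
S:=\sum_i\Ltwo{h_i}=\E\sum_i\partial_if(x)\,q_i\le\E\Bigl[\|\nabla f(x)\|_1\max_i|q_i|\Bigr]\le K(f)\sqrt{\Lambda_k}.
\end{equation}

\paragraph{Step 2: Sampling pixels.}
Draw an index $I$ with $\PP(I=i)=\Ltwo{h_i}/S$. The random element $Sq_Ia_I$ of $L^2(\gamma;\R^D)$ has mean $\nabla P$ and norm at most $S$. The average of $N$ independent copies thus has expected squared distance at most $S^2/N$ from $\nabla P$. Fix a realization with this property, let $J$ be its set of indices, and let $V=\mathrm{span}\{a_i:i\in J\}$. The average takes its values in $V$, so $\E|\Pi_{V^\perp}\nabla P|^2\le S^2/N$.

Let $g=\E[P\mid\Pi_Vz]$. This is a polynomial of degree at most $k$ in $x_J$. Poincar\'e's inequality in the directions $V^\perp$ gives
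\begin{equation}\label{eq:low}
\Ltwo{F_{\le k}-g}^2\le\frac{S^2}N\le\frac{\Lambda_kK(f)^2}{N}.
\end{equation}
Since $F-P$ is orthogonal to $P-g$, adding \eqref{eq:tail} proves \eqref{eq:pixels}. Under the hypothesis of \eqref{eq:sqrt}, we have $\kappa^2\ge\Var f>\eta^2$, so $k\ge1$. Then \eqref{eq:pixels} gives $K(f)^2\ge N(\eta^2-\kappa^2/(k+1))/\Lambda_k$, which implies \eqref{eq:sqrt}.

\paragraph{Step 3: Sharpness.}
Fix $k$ and $\eta\in(\sqrt{k/(k+1)},1)$, and let $1\le b\le\sqrt d$. For large $d$ we construct $f$ with $\Var f=1$, $\kappa(f)^2=k$ and $K(f)\le C_k\sqrt b$, such that any $N$ pixels explain a variance of at most $C_kN/(b\log^{k-1}d)$. This matches \eqref{eq:sqrt}. For $k=1$, take the normalized sum of $b$ independent pixels.

For $k\ge2$, let $t=\lfloor\log d/(4k\log5)\rfloor$. A block consists of independent standard Gaussians $u_1,\dots,u_{k-1}\in\R^t$ and $W\in(\R^t)^{\otimes(k-1)}$. Its pixels are all $a\cdot u_l$ and all $\langle W,a_1\otimes\dots\otimes a_{k-1}\rangle$, with vectors from $\mathcal N_t$. Take $b$ independent blocks. They have at most $d$ pixels in total. Let
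\[
F=(bt^{k-1})^{-1/2}\sum_{\text{blocks}}\langle W,u_1\otimes\dots\otimes u_{k-1}\rangle .
\]
This is a Hermite polynomial of degree exactly $k$ and norm $1$. Expand its gradient in $u_l$ by \eqref{eq:dict}. Expand its gradient in $W$, which is a tensor product, by applying \eqref{eq:dict} to each factor. Then \eqref{eq:lift} gives $K(f)\le\sqrt b\,(2^{k-1}+2k)$.

Write $F=\langle T,z^{\otimes k}\rangle$, where the first slot of the non-symmetric tensor $T$ carries $W$ and the others carry $u_1,\dots,u_{k-1}$. As a matrix from the first slot to the others, $T$ has operator norm $(bt^{k-1})^{-1/2}$. Let $\Pi$ be a projection of rank at most $N$. Since symmetrization is a contraction, (F1) gives
\[
\Ltwo{\E[F\mid\Pi z]}^2\le k!\,|\Pi^{\otimes k}T|^2\le\frac{k!\,N}{bt^{k-1}}. \tag*{\qed}
\]

For the remark on first moments, use H\"older's inequality in \eqref{eq:S}. It replaces $K(f)$ by the $L^{r/(r-1)}$-norm of $\|\nabla f\|_1$. Under the stated bound, this norm is at most $d^{a/r}\,\E\|\nabla f\|_1\le e^{ak/2}\,\E\|\nabla f\|_1$.

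\subsection{Proof of Corollary~\ref{cor:finite}}

Take $f$ from Lemma~\ref{lem:lip}, and view $\varphi$ as a function of $z$. Then $F=\varphi$ outside an event of probability $v=v_\eps(\varphi)$, so $\Ltwo{F-\varphi}^2\le v$. Inequalities \eqref{eq:tail} and \eqref{eq:low} hold for the smooth approximations of $f$ with $\kappa,K\le1/2\eps$. They pass to the limit, since there are finitely many sets $J$. Let $g$ be the resulting polynomial.

By (F1), $s_k(\varphi)=2\sum_j(1-e^{-j/k})\Ltwo{\varphi_j}^2\ge\Ltwo{\varphi-\varphi_{\le k}}^2$. Hence
\[
\E\Var(\varphi\mid x_J)\le\Ltwo{\varphi-g}^2\le s_k(\varphi)+2v+\frac{\Lambda_k}{2\eps^2N}.
\]
Predicting the more likely value of $\varphi$ given $x_J$ errs with probability at most twice the left side. This proves \eqref{eq:v1}. For \eqref{eq:v2}, the classifier $\mathbf 1\{g>\frac12\}$ differs from $\varphi$ with probability at most $v+4\Ltwo{F-g}^2$. \qed

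\subsection{Proof of Theorem~\ref{thm:labels}}

We minimize an empirical error over a net, following \citet{benedek}. Put $\theta=\alpha\sqrt{\eta/8}$ and consider one component of the mixture. Apply Theorem~\ref{thm:main} with $\kappa=1/2\eps$ and radius $\theta/4$. Its exponent is the $k$ of the statement. By Lemmas~\ref{lem:lip} and~\ref{lem:freedom}, the centered members of $\mathcal L_\eps$ are covered by $\exp(CL_p^k)$ closed balls of radius $\theta/4$. Discretizing the means as well, we partition $\mathcal L_\eps$ into $\exp(C'L_p^k)$ cells of diameter at most $\theta$.

Take the common refinement of the $Q$ partitions, and pick one function in each cell. This shows that $\mathcal L_\eps$ has a $\theta$-net $\mathcal M\subset\mathcal L_\eps$, for the $L^2$-norm of the mixture, with $\log|\mathcal M|\le C'QL_p^k$. The learner takes a smallest such net, which depends only on the law of $x$.

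For $f\in\mathcal L_\eps$, let $\ell(f)=\PP(|f(x)-c|\ge\alpha/2)$. An attack of size $(1-\alpha)\eps$ changes $f$ by at most $(1-\alpha)/2$. So the classifier $\mathbf 1\{f>\frac12\}$ has $R_{(1-\alpha)\eps}\le\ell(f)$.

Choose $\varphi$ with $R_\eps(\varphi)\le R_\eps^*+\eta/4$, and let $f$ be given by Lemma~\ref{lem:lip}. Then $\PP(f(x)\ne c)\le R_\eps(\varphi)$. The nearest $f'\in\mathcal M$ satisfies
\[
\ell(f')\le R_\eps(\varphi)+4\theta^2/\alpha^2\le R_\eps^*+3\eta/4 .
\]
If $m\ge32\eta^{-2}\log(2|\mathcal M|/\beta)$, Hoeffding's inequality shows that the empirical values of $\ell$ on $\mathcal M$ are all accurate to $\eta/8$, with probability at least $1-\beta$. The learner thresholds an empirical minimizer at $\frac12$. \qed

\subsection{Proof of Proposition~\ref{prop:lower}}

In this proof, labels take the values $\pm1$.

\paragraph{Part (a).}
Let $t=\lfloor\log d/\log5\rfloor$. Let $x=Az$, where the rows of $A$ are the elements of $\mathcal N_t$, padded with zeros. Then $\|Az\|_\infty\ge|z|/2$. Put $k=\lfloor c_0/\eps^2\rfloor$, $N=\binom tk$ and $a=0.01$. Label $x$ by the sign of
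\[
P(z)=N^{-1/2}\sum_{|S|=k}g_S\prod_{i\in S}z_i ,
\]
where the $g_S$ are independent standard Gaussians. Given $z$, the value $P(z)$ is Gaussian with variance $N^{-1}\sum_S\prod_{i\in S}z_i^2$. This quantity has mean $1$ and variance $O_k(1/t)$. Hence $\PP_{g,z}(|P(z)|\le a)\le0.01$ for large $d$.

We first show that the labels can be predicted robustly. Let $\omega(z)=\sup_{|u|\le4\eps}|P(z+u)-P(z)|$. Iterating (F1) gives $\E_{g,z}|\nabla^jP|^2\le k^j$. By Taylor's formula,
\[
(\E_{g,z}\,\omega^2)^{1/2}\le\sum_{j\ge1}\frac{(4\eps\sqrt k)^j}{j!}\le e^{4\sqrt{c_0}}-1 .
\]
For $c_0$ small enough, $\PP(\omega\ge a)\le0.01$. On input $x'$, predict $+1$ if some $z'$ with $\|Az'-x'\|_\infty\le\eps$ has $P(z')\ge0$, and $-1$ otherwise. If $x'$ is an attack on $Az$, then $z$ is one such $z'$, and all of them lie within $4\eps$ of $z$. The prediction is thus correct whenever $|P(z)|>\omega(z)$. It follows that $\E_gR_\eps^*\le0.02$.

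Now fix the training inputs and the internal randomness of the learner. Its output, as a function of $z$, is one of at most $2^m$ functions $h$ with values $\pm1$. Let $\chi$ denote clipping to $[-1,1]$. For each $h$, the map $g\mapsto\E_z[h(z)\chi(P(z)/a)]$ is odd and $1/(a\sqrt N)$-Lipschitz. By (F4), the expected correlation between the output and the label is at most
\[
0.01+\frac{\sqrt{2m\log2}}{a\sqrt N},
\]
which is at most $0.13$ when $m\le10^{-6}N$. The expected error is then at least $0.435$. For some value of $g$, it exceeds $R^*_\eps$ by $0.4$. Finally, $N\ge(t/k)^k$.

\paragraph{Part (b).}
Let $\tau=\sqrt{2\log d}-2$, and let $\sigma_1,\dots,\sigma_d$ be uniform signs that are hidden from the learner. For $z=(z_0,\dots,z_d)$, the label is the sign of $z_0$, and
\[
G_i(z)=2^{-1/2}\,\sigma_i\,\chi(z_0)\,\chi\bigl((z_i-\tau)_+\bigr).
\]
Each $G_i$ is $1$-Lipschitz. Call pixel $i$ \emph{active} if $z_i>\tau$. This has probability $\pi\le e^{-\tau^2/2}=d^{-1+o(1)}$.

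With probability $1-o(1)$, some $z_i$ with $i\ge1$ exceeds $\tau+1$. Suppose also that $|z_0|>2\sqrt2\,\eps$. Since $\eps<1/3$, some pixel then has magnitude above $2\eps$. After any attack, a pixel $x'_i$ of largest magnitude has $|x_i'|>\eps$, so $\sigma_ix_i'$ has the sign of $z_0$. Therefore $R^*_\eps\le\PP(|z_0|\le2\sqrt2\,\eps)+o(1)\le3\eps$.

The probability that some pixel is active both in the test image and in one of $m\le d^{0.99}$ training images is at most $md\pi^2=o(1)$. Outside this event, flip the sign of $z_0$ in the test example, and flip $\sigma_i$ at its active pixels. This preserves the joint law and everything the learner sees, but reverses the test label. The error, averaged over $\sigma$, is thus at least $\frac12-o(1)$. \qed

In this model, a smooth approximation $f$ of $\max_i\sigma_ix_i$ has $K(f)\le1$ and variance bounded away from zero. Yet any fixed set of $d^{0.99}$ pixels vanishes with probability $1-o(1)$. So Theorem~\ref{thm:pixels} does not extend to nonlinear generators.

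\section{Effect of Global Pooling After Training}\label{app:pool}

\citet{sg} show that average pooling can make gradients independent of $d$ at initialization. They also observe, without explaining it, that training makes these gradients much larger. For Gaussian images, symmetry forces such an increase.

\begin{proposition}[\textbf{Invariant Networks}]
Consider a Gaussian image model whose covariance $\Sigma$ has largest eigenvalue $\lambda$. Suppose that a group of pixel permutations preserves both $f$ and the law of $x$, and that all its orbits have at least $M$ pixels. Then, for all $k\ge1$,
\[
\Var f\le\frac{\kappa(f)^2}{k+1}+\frac{\lambda}{M}\,\Lambda_kK(f)^2 .
\]
\end{proposition}
\begin{proof}
We use the notation of Appendix~\ref{app:pixels}. The group acts isometrically on $L^2$, preserves the polynomials of degree at most $k-1$, and permutes the functions $\partial_if$. So $\Ltwo{h_i}$ is constant on orbits, and is therefore at most $S/M$. With $h=(h_i)_i$,
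\[
\Var P\le\E|\nabla P|^2=\E[h^\top\Sigma h]\le\lambda\sum_i\Ltwo{h_i}^2\le\lambda S^2/M .
\]
Now use \eqref{eq:S} and \eqref{eq:tail}.
\end{proof}

For a convolutional network with unit strides, periodic padding and global pooling, on a stationary image model, $M$ is the number of pixel locations. Suppose that training produces an output of variance $1$ with bounded $\kappa(f)$. Then $K(f)\ge\sqrt{M/\lambda}\,/\,\mathrm{polylog}(d)$, whatever the weights and the type of pooling. When the correlations between pixels are summable, $\lambda$ is bounded, and the $\sqrt d$ law returns up to logarithms.

\end{document}
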